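# Fundamental Limits of Robust Information Selection with Misclassification Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust information selection problem of Bhargav, Sundaram and Ghasemi, a designer chooses $K$ information sources and an attacker deletes $A$ of them. Each of $m$ hypotheses is then charged, through a row-stochastic penalty matrix, for the hypotheses from which it can no longer be distinguished. We ask how much penalty is unavoidable if the designer may use any binary sources. Although the penalties can sum to $m$, we show that for every penalty matrix their sum can be held to $\log_3\frac{K}{K-A}+\varepsilon$. For fixed $\varepsilon$ and a fixed surviving fraction, $O(\log m)$ sources suffice. Conversely, some matrices force $\lfloor\log_3\frac{K}{K-A}\rfloor$. Both bounds hold for the maximum penalty metric and for its submodular surrogate. The main ingredient is a random bipartition that leaves any set of pairs of total penalty $w$ unseparated with probability at most $3^{-w}$. We also obtain asymptotically sharp bounds for small individual penalties, for sources with many labels, and for designs that ignore the penalties.

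## 1 Introduction

A classifier built from many simple detectors loses resolution when some of them are jammed, because states that only those detectors could tell apart become indistinguishable. Redundancy prevents this under a light attack, but not always under a heavy one. As an example, consider a surveillance system that must distinguish a drone, a bird and a kite using yes/no detectors. Each detector gives the same answer on at least two of the three objects. Some pair is therefore missed by a third of the detectors, and an attacker who can jam the other two thirds makes that pair indistinguishable. Buying more detectors does not help.

Bhargav, Sundaram and Ghasemi [1] price such confusions with a penalty matrix and approximate the best selection from a given library of sources. Their guarantees are relative to the optimum, so they do not say whether a large penalty is the fault of the library or would occur with any library. In this paper, we ask: *how much penalty can the attacker force against the best possible sources?* We show that the answer does not grow with the number of hypotheses, and that disjoint copies of the three-object example are, to within one unit of penalty, the worst case.

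### 1.1 Related Work

Source selection through observationally equivalent sets is studied in [3]. Misclassification penalties were introduced in [2] and deletions in [1]. These papers, like the literature on robust set function maximization [4, 5], concern approximation ratios. To our knowledge, the worst-case value of the optimum has not been studied.

A family of binary sources is an error-correcting output code [6], and deleting a source erases a coordinate. By the Plotkin bound [7], erasing a fixed fraction of the coordinates greater than one half can make some codewords collide once $m$ is large. Erasure list decoding [8, 9] addresses this regime: if a fraction $\eta$ of the coordinates survives, lists of size $O(\log(1/\eta))$ are achievable. That theory bounds the size of each class of colliding words, while our objective adds weights over all classes. The standard random-code calculation gives penalty $2\log_2(1/\eta)$. Section 5 shows that no code fixed independently of the penalties does essentially better.

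The closest graph parameter is the fractional cut-covering number studied by Šámal [10], which controls the probability that a *single* edge is left uncut by a random bipartition. We need to control all edge sets at once, in the manner of a spread measure [11]. Majority colourings [12, 13] bound the monochromatic out-weight of each vertex in one colouring. We borrow their extremal example, the regular tournament, for our lower bounds.

Our construction combines several known tools: maximum-entropy spanning trees [14], broadcasting on a tree [15], the factorization of the generating function of a determinantal count [16], Odlyzko's bound for linear equations in independent bits [17], and Cunningham's graph partition problem [18].

### 1.2 Contributions

First, we construct, for every penalty matrix, a random binary source that confuses any set of pairs of total penalty $w$ with probability at most $3^{-w}$ (Theorem 1). Next, we show that independent copies of this source keep the summed penalty at most $\log_3\frac{K}{K-A}+\varepsilon$ under every attack (Theorem 2). A matching attack determines the worst-case optimum to within one unit, and exactly when the surviving fraction is a power of $1/3$ (Theorem 3). Finally, we treat small individual penalties, where the base tends to $4$ (Theorem 4), sources with many labels (Theorem 5), and penalty-oblivious designs (Proposition 1).

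## 2 Background and Problem Formulation

We use the model of [1]. Let $\Theta=\{1,\dots,m\}$, with $m\ge2$, be the set of hypotheses. Source $i$ has positive likelihoods $\ell_i(\cdot\mid p)$ on a finite observation space, and observations are independent given the true hypothesis. Asymptotically, the source matters only through a *labelling* $\sigma_i$ of $\Theta$, where $\sigma_i(p)=\sigma_i(q)$ exactly when $\ell_i(\cdot\mid p)=\ell_i(\cdot\mid q)$. The observationally equivalent set of $p$ under a set $\mathcal I$ of sources is
$$F_p(\mathcal I)=\{q\in\Theta:\ \sigma_i(q)=\sigma_i(p)\text{ for all }i\in\mathcal I\}.$$

**Definition 1 ($b$-ary Source).** A source is *$b$-ary* if its labelling takes at most $b$ values, and *binary* if $b=2$.

Every labelling is realized by a source, for instance one that reports the true label with probability $1/2$ and a uniformly random label otherwise. Different sources may have the same labelling.

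A *penalty matrix* $\Xi=[\xi_{pq}]$ is nonnegative and row stochastic, with zero diagonal. The two problems of [1], R-MPIS and M-RMPIS, minimize the post-attack values of
$$J^{\max}(\mathcal I)=\sum_{p\in\Theta}\max_{q\in F_p(\mathcal I)}\xi_{pq}
\qquad\text{and}\qquad
J^{\rm tot}(\mathcal I)=\sum_{p\in\Theta}\sum_{q\in F_p(\mathcal I)}\xi_{pq},$$
respectively. Clearly $0\le J^{\max}\le J^{\rm tot}\le m$.

**Problem 1 (Robust Source Design).** Given $\Xi$, integers $0\le A<K$ and a metric $\bullet\in\{\max,{\rm tot}\}$, determine
$$V_b^\bullet(\Xi,K,A)=\min_{|\mathcal I|\le K}\ \max_{\mathcal I'\subseteq\mathcal I,\ |\mathcal I'|\le A}J^\bullet(\mathcal I\setminus\mathcal I'),$$
where $\mathcal I$ ranges over all sets of $b$-ary sources.

This is the smallest optimal value that R-MPIS or M-RMPIS can have over all libraries of $b$-ary sources. For a surviving fraction $\eta\in(0,1]$, define
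$$V_b^\bullet(\Xi,\eta)=\limsup_{K\to\infty}V_b^\bullet\big(\Xi,K,\lfloor(1-\eta)K\rfloor\big),
\qquad
W_b^\bullet(\eta)=\sup_{m,\,\Xi}V_b^\bullet(\Xi,\eta).$$

Give each pair $e=\{p,q\}$ the weight $w(e)=\xi_{pq}+\xi_{qp}$. Write $w(S)$ for the weight of a set $S$ of pairs, and $v(S)$ for the number of hypotheses appearing in $S$. For $U\subseteq\Theta$, let $w[U]$ be the weight of all pairs inside $U$. Row stochasticity gives
$$w[U]\le|U|. \tag{1}$$

A labelling $\sigma$ *confuses* $\{p,q\}$ if $\sigma(p)=\sigma(q)$. Let $C(\sigma)$ be the set of pairs that it confuses. For a partition $P$ of $\Theta$, let $S_P$ be the set of pairs lying within a class. If $P$ is the partition into the sets $F_p(\mathcal I)$, then
$$J^{\rm tot}(\mathcal I)=w(S_P)\qquad\text{and}\qquad S_P\subseteq C(\sigma_i)\ \text{ for all }i\in\mathcal I. \tag{2}$$
The designer must therefore ensure that no heavy set of pairs is confused by $K-A$ of the sources.

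## 3 Algorithm for Robust Source Design

In this section, we construct one random source, show that independent copies of it form a robust design, and give a matching attack.

### 3.1 Theoretical Characterization of Random Binary Sources

We begin with weights that satisfy (1) with $|U|-1$ in place of $|U|$. The *rank* of an edge set is the size of a largest forest contained in it.

**Lemma 1.** *Let $G=(\mathcal V,E)$ be a connected loopless multigraph and let $a\in\mathbb F_2^E$. Let $z\in\mathbb R_{\ge0}^E$ give weight at most $|U|-1$ to the edges inside each nonempty $U\subseteq\mathcal V$. Then there is a random $g\in\mathbb F_2^{\mathcal V}$ such that, for every $S\subseteq E$ of rank $k$,*
$$\Pr\big[g_u+g_{u'}=a_e\text{ for all }e=uu'\in S\big]\le\min\{4^{-z(S)},\ 0.85^{\,k}\}.$$

*Proof.* We may assume $|\mathcal V|\ge2$. By Edmonds' description of the forest polytope [19], $z$ is a convex combination of incidence vectors of forests. Extending each forest to a spanning tree only increases $z$, so we may assume that $z$ lies in the spanning tree polytope. The set of laws of $g$ is compact and the claimed inequalities are preserved under limits. We may therefore assume that $z$ is in the relative interior of this polytope.

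For such $z$, there are weights $\lambda_e>0$ for which the random spanning tree $T$ with $\Pr[T]\propto\prod_{e\in T}\lambda_e$ satisfies $\Pr[e\in T]=z_e$ for every $e$. This is the maximum-entropy distribution with marginals $z$ [14].

Put $\gamma=(1-\ln2)/2$ and fix a root. Sample $T$, and then independent bits $(X_e)_{e\in T}$ with $\Pr[X_e=1]=\gamma$. Define $g$ by $g_{\rm root}=0$ and
$$g_u+g_{u'}=a_e+1+X_e\qquad(e=uu'\in T).$$
The equation of a tree edge $e$ holds exactly when $X_e=1$. Given $T$, the map $X\mapsto g$ is an affine bijection onto $\{g:g_{\rm root}=0\}$.

Fix $S$, condition on $T$, and let $j=|T\cap S|$. Extend $T\cap S$ to a forest of $k$ edges in $S$. The equations of this forest are linearly independent in $g$, and hence in $X$. Of these, $j$ say that $X_e=1$. After substituting these values, Gaussian elimination expresses $k-j$ further bits as functions of the remaining bits. Since $\gamma\le1/2$,
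$$\Pr[\text{all equations of }S\text{ hold}\mid T]\le\gamma^j(1-\gamma)^{k-j}. \tag{3}$$

It remains to average over $T$. Let $L$ and $L_S$ be the $\lambda$-weighted Laplacians of $E$ and $S$, with the row and column of the root removed. Then $L\succ0$, $0\preceq L_S\preceq L$, and $L_S$ has rank $k$. Let $\alpha_1,\dots,\alpha_k\in(0,1]$ be the nonzero eigenvalues of $L^{-1/2}L_SL^{-1/2}$. The matrix-tree theorem gives
$$\mathbb E\,t^{|T\cap S|}=\frac{\det(L-(1-t)L_S)}{\det L}=\prod_{i=1}^k\big(1-(1-t)\alpha_i\big).$$
Differentiating at $t=1$ shows that $\sum_i\alpha_i=z(S)$. Taking $t=\gamma/(1-\gamma)$, the expectation of the right side of (3) is
$$\prod_{i=1}^k\big(1-\gamma-(1-2\gamma)\alpha_i\big)=\prod_{i=1}^k\Big(\tfrac12+\big(\tfrac12-\alpha_i\big)\ln2\Big).$$
Each factor is positive and at most $1-\gamma<0.85$. It is also at most $4^{-\alpha_i}$, because $\frac12+(\frac12-\alpha)\ln2$ is the tangent at $\alpha=\frac12$ to the convex function $4^{-\alpha}$. Both bounds follow. ∎

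After scaling the weights, Lemma 1 will apply outside clusters of at most four hypotheses. The next lemma handles the largest clusters.

**Lemma 2.** *Assign numbers $y_e\in(0,1]$ to the six pairs in $\{1,2,3,4\}$, and write $y(S)=\prod_{e\in S}y_e$. Suppose that the product $Y$ of all six is at least $1/100$, and that $y(\Delta)\ge1/25$ for every triangle $\Delta$. Then some random binary labelling satisfies $\Pr[S\subseteq C(\sigma)]\le y(S)$ for every $S$.*

*Proof.* We use the seven nontrivial bipartitions. Their confused sets are the three perfect matchings and the four triangles $\Delta_i$, where $\Delta_i$ omits $i$. Give each matching $M$ mass $y(M)$, and let $H$ be the sum of these three masses. Give $\Delta_i$ mass $t_i\ge0$, subject to
$$t_i\le y(\Delta_i),\qquad t_i+t_j\le y_{kl}(1-y_{ij})\quad\text{whenever }\{i,j,k,l\}=\{1,2,3,4\}. \tag{4}$$

A set $S$ of two or more pairs lies in at most one of the seven confused sets, and that set has mass at most $y(S)$. A single pair $kl$ lies in sets of total mass $y_{ij}y_{kl}+t_i+t_j\le y_{kl}$. It therefore suffices to achieve $H+\sum_it_i\ge1$ and then normalize.

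By linear programming duality, the maximum of $\sum_it_i$ under (4) equals the minimum cost of a fractional cover of $\{1,2,3,4\}$ by singletons and pairs. Here $\{i\}$ costs $y(\Delta_i)$ and $\{i,j\}$ costs $y_{kl}(1-y_{ij})$.

The minimum is attained at an extreme cover. As for ordinary fractional edge covers [19], each component of its support is a singleton of value $1$, a star of pairs of value $1$, or an odd cycle of pairs of value $1/2$. To see this, note that a component has at most as many support sets as tightly covered points.

- If some point is not tight, the component must be a tree of pairs with exactly one such point. A leaf edge has value at least $1$, so every non-leaf adjacent to a leaf is not tight. The tree is thus a star.
- If all points are tight, then either the component is one set or every point lies in at least two support sets. In the latter case counting forces a cycle. Extremality makes it odd, and its values are then $1/2$.

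Up to symmetry, six covers remain. Put $\tau=y_{12}y_{13}y_{23}$. In each case we bound $H+\text{cost}$ by the AM–GM inequality.

1. For four singletons,
$$H+\sum_iy(\Delta_i)\ge3Y^{1/3}+4Y^{1/2}>1.$$

2. For $\{3,4\},\{1\},\{2\}$,
$$y_{12}+y_{13}y_{24}+y_{14}y_{23}+y(\Delta_1)+y(\Delta_2)\ge y_{12}+4\sqrt{Y/y_{12}}\ge3(4Y)^{1/3}>1.$$

3. For $\{1,2\},\{3,4\}$, put $u=\sqrt{y_{12}y_{34}}$. Since $u(1-u)^2\le4/27<1/5$,
$$y_{12}+y_{34}-y_{12}y_{34}+y_{13}y_{24}+y_{14}y_{23}\ge1-(1-u)^2+\frac1{5u}>1.$$

4. For $\{2,4\},\{3,4\},\{1\}$, we use $y_{14}+y_{24}y_{34}\ge2\sqrt{Y/\tau}$ to get
$$y_{12}+y_{13}+y_{23}(y_{14}+y_{24}y_{34})\ge3\big(2\sqrt{Y\tau}\big)^{1/3}>1.$$

5. For $\{1,4\},\{2,4\},\{3,4\}$,
$$y_{12}+y_{13}+y_{23}\ge3\tau^{1/3}>1.$$

6. For $\{4\}$ together with half of each pair in $\{1,2,3\}$, the value is a sum of seven terms:
$$\tau+\tfrac12(y_{14}+y_{24}+y_{34})+\tfrac12(y_{14}y_{23}+y_{24}y_{13}+y_{34}y_{12})\ge7\,(Y^2/64)^{1/7}>1.$$

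In cases 2, 4 and 5 the lower bound is at least $3/25^{1/3}$. Case 6 uses $7^7=823543>640000$. ∎

We now locate the clusters. Let $c=\log_34$, and note that $c>5/4$ because $4^4>3^5$.

**Lemma 3.** *Let $\mathcal B$ be a partition of $\Theta$ that maximizes $\sum_{B\in\mathcal B}\big(w[B]-c(|B|-1)\big)$. Then:*

*(i) every block has at most four elements;*

*(ii) every triple $U$ inside a block of size four has $w[U]\le4-c$;*

*(iii) for any $j\ge1$ blocks, the pairs joining two different ones have total weight at most $c(j-1)$.*

*Proof.* Splitting $B$ into singletons cannot increase the objective. Hence $c(|B|-1)\le w[B]\le|B|$, which gives (i). Splitting a block $B$ of size four into $U$ and a singleton changes the objective by $w[U]-w[B]+c$, which with (1) gives (ii). Merging $j$ blocks changes it by the weight between them minus $c(j-1)$, which gives (iii). ∎

**Theorem 1.** *For every penalty matrix, there is a random binary labelling $\sigma$ such that every set $S$ of pairs satisfies*
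$$\Pr[S\subseteq C(\sigma)]\le\min\big\{3^{-w(S)},\ \exp(-v(S)/150)\big\}.$$

*Proof.* Take $\mathcal B$ from Lemma 3. We first label each block $B$ at random so that every nonempty set $S$ of pairs in $B$ is confused with probability at most
$$\min\{3^{-w(S)},\ 0.97\}. \tag{5}$$

- If $|B|\le2$, give its elements distinct labels.
- If $|B|=3$, confuse exactly one pair, choosing $e$ with probability proportional to $3^{-w(e)}$. The normalizing sum is at least $1$, by (1) and AM–GM. Since every weight is at most $2$, each probability is also at most $1/(1+2/9)<0.97$.
- If $|B|=4$, apply Lemma 2 with $y_e=0.97\cdot3^{-w(e)}$. By (1), $Y\ge0.97^6/81>1/100$. By Lemma 3(ii), $y(\Delta)\ge0.97^3\cdot4/81>1/25$.

Label the blocks independently and call the result $\sigma^0$.

Next, form a multigraph on $\mathcal B$ with one edge for each pair $e=\{p,q\}$ that joins different blocks. Set $z_e=w(e)/c$ and $a_e=\sigma^0(p)+\sigma^0(q)$. By Lemma 3(iii), Lemma 1 applies. Conditionally on $\sigma^0$, sample $g$ from that lemma and set
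$$\sigma(p)=\sigma^0(p)+g_B\qquad(p\in B).$$
A pair inside a block is confused by $\sigma$ exactly when it is confused by $\sigma^0$. A pair $e$ joining $B$ and $B'$ is confused exactly when $g_B+g_{B'}=a_e$.

Split $S$ into the pairs $S_{\rm in}$ inside blocks and the pairs $S_{\rm out}$ between blocks. By (5) and Lemma 1,
$$\Pr[S\subseteq C(\sigma)]\le3^{-w(S_{\rm in})}\,4^{-w(S_{\rm out})/c}=3^{-w(S)}.$$

For the second bound, suppose that $h$ blocks contain a pair of $S_{\rm in}$ and that $S_{\rm out}$ has rank $k$ in the multigraph. Then $S$ meets at most $h+2k$ blocks, so $v(S)\le4(h+2k)$. The probability is at most
$$0.97^h\,0.85^k\le0.97^{h+2k}\le0.97^{v(S)/4}\le\exp(-v(S)/150).\qquad∎$$

### 3.2 Random Tree Algorithm

The design consists of independent copies of this source.

> **Algorithm 1: Random Tree Algorithm for Robust Source Design**
>
> **Input:** $\Xi$, $K$. **Output:** a set $\mathcal I$ of $K$ binary sources.
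>
> 1. Compute the partition $\mathcal B$ of Lemma 3.
> 2. For $i=1,\dots,K$, independently:
>    - label each block as in (5), obtaining $\sigma^0$;
>    - sample the block flips $g$ from Lemma 1, as in the proof of Theorem 1;
>    - add to $\mathcal I$ a source with labelling $\sigma_i(p)=\sigma^0(p)+g_B$ for $p\in B$.

The algorithm does not need to know the attack budget. We have the following guarantee.

**Theorem 2.** *Let $r=K-A$ and $0<\varepsilon\le1$, and suppose that*
$$r\ge900\,\varepsilon^{-2}\big(1+\ln(K/r)\big)\ln m.$$
*For every $m\times m$ penalty matrix, with probability at least $1-\frac1{m(m-1)}$, the output of Algorithm 1 satisfies*
$$J^{\max}(\mathcal I\setminus\mathcal I')\le J^{\rm tot}(\mathcal I\setminus\mathcal I')\le\log_3\frac{K}{K-A}+\varepsilon$$
*simultaneously for all $\mathcal I'\subseteq\mathcal I$ with $|\mathcal I'|\le A$.*

*Proof.* Call a partition $P$ *costly* if $w(S_P)>\log_3(K/r)+\varepsilon$. Let $N_P$ be the number of sampled sources that confuse all of $S_P$. By (2), it suffices to show that $N_P<r$ for every costly $P$.

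Fix a costly $P$. Put $D=\ln(K/r)$, $v=v(S_P)\ge2$ and $\mu=\Pr[S_P\subseteq C(\sigma)]$. We may assume $\mu>0$ and write $\mu=(r/K)\exp(-u)$. The two bounds of Theorem 1 give
$$u\ge\varepsilon\qquad\text{and}\qquad u+D\ge v/150.$$
Since $N_P$ is binomial, Markov's inequality for $\exp(uN_P)$ yields
$$\Pr[N_P\ge r]\le\exp\!\big(-r(u-1+\exp(-u))\big)\le\exp\!\Big(-\frac{ru^2}{2+u}\Big),$$
where we used $\exp(-u)\ge(2-u)/(2+u)$. From $u\ge\varepsilon$ we get $(2+u)/u\le3/\varepsilon$ and $(u+D)/u\le(1+D)/\varepsilon$. Consequently,
$$\frac{ru^2}{2+u}\ge\frac{r\varepsilon^2(u+D)}{3(1+D)}\ge\frac{r\varepsilon^2v}{450(1+D)}\ge2v\ln m.$$

At most $\binom mv v!\le m^v$ partitions have exactly $v$ elements in classes of size two or more. The failure probability is therefore at most $\sum_{v\ge2}m^{-v}=\frac1{m(m-1)}$. ∎

### 3.3 A Matching Attack

We state the attack for $b$-ary sources, since it is used again in Section 4.

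**Lemma 4.** *Let $j,t\ge1$, let $s=b+j$ be odd, and put $N=\binom sj\big(\frac{s-1}2\big)^j$. For every $m\ge st$, there is an $m\times m$ penalty matrix with*
$$V_b^{\max}(\Xi,K,A)\ge\frac{2jt}{s-1}\qquad\text{whenever }A\ge\lfloor(1-N^{-t})K\rfloor.$$

*Proof.* Take $t$ disjoint groups of $s$ hypotheses and place a regular tournament on each. Set $\xi_{pq}=2/(s-1)$ for every arc $p\to q$. The rows outside the groups are arbitrary.

Consider one source and one group. Each label class has at most one element with no out-neighbour in that class. Hence at least $s-b=j$ elements are confused with an out-neighbour. Record $j$ such elements, and one such out-neighbour of each. There are at most $N$ possible records.

Among the selected sources, a fraction of at least $N^{-t}$ have the same $t$-tuple of records. The attacker deletes the others, of which there are at most $\lfloor(1-N^{-t})K\rfloor$. Each of the $jt$ recorded hypotheses then has maximum penalty $2/(s-1)$. ∎

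**Theorem 3.** *Let $t=\lfloor\log_3\frac K{K-A}\rfloor$. For every $m\ge\max\{2,3t\}$, some penalty matrix has $V_2^{\max}(\Xi,K,A)\ge t$. Moreover, for every $\eta\in(0,1]$,*
$$\Big\lfloor\log_3\frac1\eta\Big\rfloor\le W_2^{\max}(\eta)\le W_2^{\rm tot}(\eta)\le\log_3\frac1\eta .$$
*In particular, $W_2^{\max}(3^{-n})=W_2^{\rm tot}(3^{-n})=n$ for every integer $n\ge0$.*

*Proof.* The lower bounds are trivial when they equal zero. Otherwise, apply Lemma 4 with $b=2$ and $j=1$, so that $s=N=3$. For the upper bound, fix $\Xi$, $\eta$ and $\varepsilon$. Theorem 2 applies with $r=\lceil\eta K\rceil$ for all large $K$, and $\varepsilon$ is arbitrary. ∎

The parameters of the problem affect these bounds as follows.

- **Effect of $A$.** Each further factor of three in $K/(K-A)$ gains the attacker one unit of penalty. For example, destroying eight ninths of the sources yields a worst-case summed penalty of $2$, however many hypotheses there are.

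- **Effect of $m$.** The number of hypotheses enters Theorem 2 only through the required number of survivors, and a logarithmic requirement is necessary. Indeed, $r$ survivors produce at most $2^r$ classes. Regular tournaments on groups of size $2^r+1$ then force $J^{\max}\ge2^{1-r}\lfloor m/(2^r+1)\rfloor$. A bounded penalty thus requires $r\ge\frac12\log_2m-O(1)$.

- **Effect of the attacker's information.** As in [1], one attack is applied to all hypotheses. This is essential. If the attack could depend on the true hypothesis and $\eta\le1/3$, disjoint directed triangles would force a summed penalty of $\lfloor m/3\rfloor$.

## 4 Alternate Penalty and Source Models

The worst case in Theorem 3 uses penalties equal to $1$ and sources with two labels. In this section, we vary each of these features, using the following limiting form of the sampling argument.

**Lemma 5.** *Let $\beta>1$. If a random $b$-ary labelling satisfies $\Pr[S_P\subseteq C(\sigma)]\le\beta^{-w(S_P)}$ for every partition $P$, then $V_b^{\rm tot}(\Xi,\eta)\le\log_\beta(1/\eta)$.*

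*Proof.* If $w(S_P)>\log_\beta(1/\eta)$, then $S_P$ is confused with probability less than $\eta$. There are finitely many partitions. By the law of large numbers, with probability tending to one, each such $S_P$ is confused by fewer than $\eta K$ of $K$ independent samples. Now apply (2). ∎

### 4.1 Small Individual Penalties

**Theorem 4.** *Let $0<\bar\xi\le1$. If all entries of $\Xi$ are at most $\bar\xi$, then*
$$V_2^{\rm tot}(\Xi,\eta)\le(1+\bar\xi)\log_4(1/\eta).$$
*If $\eta\le2^{-\lceil1/\bar\xi\rceil}$, some such matrix has $V_2^{\rm tot}(\Xi,\eta)\ge\log_4(1/\eta)-1$.*

*Proof.* A set $U$ of size $u\ge1$ satisfies
$$w[U]\le\min\{u,\ \bar\xi u(u-1)\}\le(1+\bar\xi)(u-1).$$
For the last step, use the first term if $\bar\xi(u-1)\ge1$ and the second otherwise. Apply Lemma 1 to the complete graph on $\Theta$, with $a=0$ and $z=w/(1+\bar\xi)$. Lemma 5 then gives the upper bound.

For the lower bound, take $m=\lfloor\log_2(1/\eta)\rfloor+1$, with all off-diagonal penalties equal to $1/(m-1)\le\bar\xi$. There are $2^{m-1}\le1/\eta$ partitions into at most two classes. The attacker can therefore delete every source except those inducing the most frequent partition. That partition confuses at least $m(m-2)/4$ pairs, each of weight $2/(m-1)$. The total penalty is at least $m/2-1\ge\log_4(1/\eta)-1$. ∎

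### 4.2 Sources with Many Labels

**Theorem 5.** *For every $b\ge2$ and $\eta\in(0,1]$,*
$$W_b^{\max}(\eta)\le W_b^{\rm tot}(\eta)\le\frac{2}{b\ln b}\ln\frac1\eta .$$
*As $b\to\infty$, the coefficient is sharp for both metrics:*
$$\liminf_{\eta\to0}\frac{W_b^{\max}(\eta)}{\ln(1/\eta)}\ge\frac{2-o(1)}{b\ln b}.$$

*Proof.* By (1), every nonempty subset of $\Theta$ contains an element with weight at most $2$ to the rest of that subset. We can thus order $\Theta$ so that each element has weight at most $2$ to its predecessors.

Put $\beta=b^{b/2}$ and label the elements in this order. If the current element has weight $d_l$ to predecessors with label $l$, choose $l$ with probability proportional to $\beta^{-d_l}$. By AM–GM, the normalizing sum is at least $b\beta^{-2/b}=1$. So label $l$ has conditional probability at most $\beta^{-d_l}$.

For $S_P$ to be confused, every element other than the first in its class must copy the label of its earlier classmates. If its weight to those classmates is $d$, this has conditional probability at most $\beta^{-d}$. Multiplying gives $\Pr[S_P\subseteq C(\sigma)]\le\beta^{-w(S_P)}$, and Lemma 5 proves the upper bound.

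For the lower bound, choose $j\in\{\lceil b/\ln b\rceil,\lceil b/\ln b\rceil+1\}$ so that $s=b+j$ is odd. In Lemma 4, we have $s=(1+o(1))b$ and
$$\ln N\le j\Big(1+\ln\frac{s^2}{2j}\Big)=(1+o(1))\,j\ln b.$$
Taking $t=\lfloor\log_N(1/\eta)\rfloor$ shows that the limit inferior is at least $2j/((s-1)\ln N)$, as required. ∎

## 5 Comparison with Baselines

The natural baseline for Algorithm 1 is an output code fixed without reference to the penalties. We evaluate this baseline analytically.

**Proposition 1.** *Let $A=\lfloor(1-\eta)K\rfloor$.*

*(i) Fix $m$ and $\eta$. With probability tending to one as $K\to\infty$, a set of $K$ uniformly random binary labellings has $J^{\rm tot}\le2\log_2(1/\eta)$ for every penalty matrix and every attack.*

*(ii) Suppose that $t=\lfloor\log_2(1/\eta)\rfloor-1\ge1$ and $m\ge4t$. For any $K$ binary sources, some penalty matrix and some attack give $J^{\max}\ge2t$.*

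*Proof.* If $P$ has $m-k$ classes, a uniform labelling confuses $S_P$ with probability $2^{-k}$. Also $w(S_P)\le v(S_P)\le2k$ for every penalty matrix. The law of large numbers, applied to the partitions with $2^{-k}<\eta$, gives (i).

For (ii), note that among $u$ hypotheses a binary source confuses at least a fraction $\frac12(1-\frac1{u-1})$ of the pairs. So some pair is confused by at least this fraction of the sources. Keep only those sources, set the pair aside, and continue until $t$ disjoint pairs have been chosen. Since $u\ge2t+2$ throughout, the fraction of sources kept is at least
$$2^{-t}\Big(1-\frac t{2t+1}\Big)\ge2^{-t-1}\ge\eta.$$
Set $\xi_{pq}=\xi_{qp}=1$ on each chosen pair, and let the attacker delete the sources that were not kept. ∎

Comparing Proposition 1 with Theorem 3, designing the sources for the penalty matrix reduces the worst-case penalty by a factor that tends to $2\log_23\approx3.17$ as $\eta\to0$.

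## 6 Conclusion

We studied the penalty that a deleting attacker can force against optimally designed sources. For binary sources with surviving fraction $\eta$, its worst-case value lies between $\lfloor\log_3(1/\eta)\rfloor$ and $\log_3(1/\eta)$ under both metrics of [1], with no dependence on the number of hypotheses. The lower bound applies to every binary library, while the upper bound requires the freedom to choose the labellings. We have not determined the exact value when $1/\eta$ lies between powers of three, or the sharp coefficient for a fixed number $b\ge3$ of labels.
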